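# Sparsity Control in Adaptive Hard-Thresholding Pruners: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The pruner of Wen, Zuo and Pan applies iterative hard thresholding (IHT), or its monotone accelerated version (mAIHT), to an $\ell_0$-penalized problem. It steers the penalty by feedback from the number of surviving weights. Its published analysis keeps the penalty fixed, and so does not say whether the requested sparsity is reached. We determine the worst-case accuracy of this feedback. Suppose that the calibration Gram matrix is within $\delta$ of the identity and that the $N$ weights are not clustered. Then adaptive IHT comes within $O(\delta^{2/3}N)$ weights of its target and stays there, with constants independent of the dimension. The exponent is optimal for every feedback gain: on some inputs, both IHT and mAIHT miss by $\Omega(\delta^{2/3}N)$ at every iteration. It is PSPACE-hard to distinguish these inputs from ones on which the algorithms converge with exactly the requested sparsity.

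## 1. Introduction

Layer-wise pruning replaces a trained weight matrix by a sparse one with nearly the same output on calibration data. The user specifies how many weights to keep. Wen et al. (2025) replace this constraint by an $\ell_0$ penalty, which they raise when too many weights survive and lower when too few do. They describe this rule as controlling the sparsity precisely, and their experiments use it. Their convergence theorems and risk bounds concern a constant penalty. We ask: *how close to the requested sparsity does the rule come?*

For a constant penalty, IHT is a descent method whose support stabilizes (Blumensath & Davies, 2008; Lu, 2014). Jiao et al. (2017) analyze a penalty that follows a preset schedule. Axiotis & Sviridenko (2022) adapt an $\ell_2$ regularizer, but enforce sparsity by projection. Feedback on a pruning threshold or a multiplier is used in sparse training (Mostafa & Wang, 2019; Gallego-Posada et al., 2022). To our knowledge, no bound in either direction was known for the error of such feedback coupled to IHT.

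There are two obstacles. First, each change of the penalty increases the Lagrangian, so the descent argument fails. Second, IHT has hysteresis. With orthonormal inputs, step size $0.95$ and threshold $\tau$, a weight of magnitude between $\tau$ and $\tau/0.95$ stays kept if it is kept, and stays pruned if it is pruned. The penalty therefore fails to determine the status of a constant fraction of the weights.

This paper has three results.

1. **An upper bound.** Despite hysteresis, the long-run error of adaptive IHT is $O(\delta^{2/3}N)$. A similar bound holds for mAIHT over short runs.
2. **A matching lower bound.** Both algorithms can miss by $\Omega(\delta^{2/3}N)$ forever, with the published step size and initialization. Lowering the gain does not help.
3. **No efficient convergence criterion.** Deciding whether either algorithm converges is PSPACE-hard for arbitrarily small $\delta$, and convergence can take exponential time.

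The lower bound uses a clock to make signals travel one way through symmetric couplings. This idea, together with two-wire encoding and depth-one iterated circuits, is used by Goles et al. (2016) for majority networks with an external update schedule. Here all weights are updated at once, and the feedback rule creates the clock. Chatziafratis et al. (2019) proved PSPACE-hardness for online gradient descent, where the program is supplied by a stream of examples.

**Notations.** $\|\cdot\|_0$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the number of nonzero entries, the Frobenius norm and the spectral norm. $\mathrm H_\tau$ zeroes the entries of magnitude at most $\tau$. We write $x^\pm=\max\{\pm x,0\}$. The constants $c$, $C$ and those in $O,\Omega,\Theta$ are absolute.

## 2. Method and Algorithm

### 2.1. Model formulation

Let $\widehat W\in\mathbb R^{d_1\times d_2}$ be the trained weights, $N=d_1d_2$, and $G=X^{\mathrm T}X$ the calibration Gram matrix. The goal is to keep $s$ weights. The penalized objective is

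$$\mathcal L(W)=\tfrac12\|X\widehat W-XW\|_F^2+\lambda\|W\|_0 .$$

We use the published step size $\alpha=0.95/\|G\|_2$, and put $a=1-\alpha$ and $A=I-\alpha G$. A gradient step from an input $Y$ gives the *field*

$$U(Y)=\widehat W+A(Y-\widehat W)=\alpha\widehat W+aY+\alpha(G-I)(\widehat W-Y).\tag{1}$$

### 2.2. Adaptive IHT/mAIHT algorithm

Write $\tau_k=\sqrt{2\alpha\lambda^k}$ for the threshold. The *miss* $x_k$ and the feedback rule are

$$x_k=\frac{\|W^k\|_0-s}{N},\qquad \tau_{k+1}=\tau_k\sqrt{1+\gamma x_k}.\tag{2}$$

We allow any gain $\gamma\in(0,1]$; the published rule has $\gamma=1$. The iteration starts at $W^0=W^1=Z^1=\widehat W$. The default $\tau_1$ is the $1\%$ quantile, taken to be the $\lceil N/100\rceil$-th smallest magnitude in $\widehat W$. For $k\ge1$,

$$\begin{aligned}
Y^k&=(1-\theta_k)W^k+\theta_kZ^k+\theta_k'(W^k-W^{k-1}),\\
V^{k+1}&=\mathrm H_{\tau_{k+1}}(U(W^k)),\qquad Z^{k+1}=\mathrm H_{\tau_{k+1}}(U(Y^k)).
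\end{aligned}\tag{3}$$

Here $\theta_k=t_{k-1}/t_k$ and $\theta_k'=(t_{k-1}-1)/t_k$, with $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. IHT takes $W^{k+1}=V^{k+1}$. Following Li & Lin (2015), mAIHT takes whichever of $V^{k+1}$ and $Z^{k+1}$ has the smaller objective.

Note that $Y^1=W^1$ and $Y^2=W^2$. For $k\ge2$ we have $0\le\theta_k'\le\theta_k\le1$, $\theta_k\ge0.6$ and $\theta_k-\theta_k'\le0.62$. An entry is *on* at time $k$ if it is nonzero in $W^k$, and *off* otherwise.

### 2.3. Assumptions

**(A1)** $G$ has unit diagonal and $\|G-I\|_2\le\delta\le0.05$.

**(A2)** For all $0<t\le t'$, at most $N(\log(t'/t)+\omega)$ entries of $\widehat W$ have magnitude in $[t,t']$.

The unit diagonal comes from the published preprocessing. Under (A1), $0.05\le a\le0.1$ and $\|A\|_2\le1/6$. Hence the restricted isometry conditions in Theorems 3.6 and 3.8 of Wen et al. (2025) hold at every order.

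Assumption (A2) excludes clusters. If $|w|$ has a nonincreasing density $p$, then $tp(t)\le1$. So by Hoeffding's inequality and a union bound, independent weights with symmetric unimodal densities satisfy (A2) with high probability, with $\omega=O(\sqrt{\log N/N})$.

*Remark 2.1.* The published ridge term amounts to replacing $G$ by $(G+0.1I)/1.1$. This only rescales $G-I$, so it affects only constants below.

## 3. Theoretical Analysis

### 3.1. Convergence and control on average

The first result needs neither assumption.

**Proposition 3.1.** *Let $G$ be positive definite and $0<s<\|\widehat W\|_0$. For adaptive IHT, the sums $\sum_{k\le K}\log(1+\gamma x_k)$ are bounded in $K$. Moreover, $W^k$ converges if and only if $x_k=0$ for all large $k$.*

Thus the rule cannot stay a fixed distance to one side of the target. It can still oscillate, and the question is by how much.

### 3.2. Upper bounds on the miss

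**Theorem 3.2 (Upper bound for IHT).** *Assume (A1), (A2) and $1\le s\le\min\{3N/4,\|\widehat W\|_0\}$. Let $q$ be the $s$-th largest magnitude in $\widehat W$, and let $\Delta=\delta^{2/3}+\omega$. For every $\tau_1>0$, adaptive IHT satisfies*

$$|x_k|\le C\gamma^{-2}\Delta\qquad\text{for all }\ k\ge 3+\frac{2+|\log(\tau_1/q)|}{\gamma\Delta}.$$

The width of the hysteresis band does not appear in the bound. The exponent has a simple source. The last term of (1) has norm $O(\delta\tau\sqrt N)$, so it can move $\Delta N$ weights by $\Delta\tau$ only if $\Delta^3=O(\delta^2)$. By (A2), a window of relative width $\Delta$ holds at most about $\Delta N$ weights.

For mAIHT we show that a short run neither overshoots the target nor rebounds from it by much.

**Proposition 3.3 (Short runs of mAIHT).** *Assume (A1), (A2) and $x_2\ge0$. If $\Delta_K:=(K\delta^2)^{1/3}+\omega\le c/K$, then adaptive mAIHT satisfies*

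$$-C\Delta_K\le x_k\le x_j+C\Delta_K\qquad(2\le j\le k\le K).$$

### 3.3. Lower bound and hardness

**Theorem 3.4.** *There are absolute constants $c,\delta_0>0$ with the following property. Fix rational $\gamma\in(0,1]$ and $\delta\in(0,\delta_0]$, and a language in PSPACE. Each word can be mapped in polynomial time to a rational instance $(G,\widehat W)$ with $d_2=1$ and $s=N/2$, satisfying (A1) and (A2) with $\omega=1/N$. With the default $\tau_1$, adaptive IHT and adaptive mAIHT both behave as follows.*

1. *If the word is in the language, then $x_k=0$ for all large $k$, and $W^k$ converges.*
2. *Otherwise $|x_k|\ge c\delta^{2/3}$ for every $k\ge1$, and $W^k$ does not converge.*

*Both conclusions persist when each weight is perturbed by at most $\sigma$, where $\sigma>0$ depends only on $\gamma$ and $\delta$. There are also convergent instances of this form, for infinitely many $N$, with $|x_k|\ge c\delta^{2/3}$ for all $k\le2^{c\delta^{2/3}N}$.*

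**Corollary 3.5 (Two-thirds law).** *Let $\gamma=1$ and $0<\delta\le\delta_0$. Over the instances of Theorem 3.2 with $\omega\le\delta^{2/3}$, adaptive IHT satisfies*

$$\sup\ \limsup_{k\to\infty}\frac{\big|\|W^k\|_0-s\big|}{N}=\Theta(\delta^{2/3}).$$

The published algorithm ends by keeping the $s$ largest entries and refitting on their support. This cannot restore missing entries. In case 2, the iterate has at most $s-c\delta^{2/3}N$ nonzero entries more than half of the time in the long run, so the error reaches the output.

This behavior comes from the feedback. For fixed $\lambda$, an IHT step lowers $\mathcal L$ by at least $\frac12(\alpha^{-1}-\|G\|_2)\|W^{k+1}-W^k\|_F^2$ (Wen et al., 2025, Lemma B.4). After the first step, each entry that switches on or off therefore lowers $\mathcal L$ by at least $\lambda/20$. Since $\mathcal L(\widehat W)\le\lambda N$, there are at most $20N$ such switches.

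The proofs are in Appendices A and B.

## 4. Conclusion

For nearly orthogonal inputs and unclustered weights, the worst-case long-run sparsity error of adaptive IHT has order exactly $\delta^{2/3}$. Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently checkable condition characterizes convergence of adaptive IHT or mAIHT, even in this regime.

We have not proved the all-time upper bound for mAIHT, where rejected iterates $Z^k$ can carry a support of their own. The constants are not optimized, and the Gram matrices of real language models need not be close to the identity. Finally, our hard instances fit $G$ to the weights, so a better exponent may hold when the two are independent.

## References

Axiotis, K. and Sviridenko, M. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

Blumensath, T. and Davies, M. E. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.*, 14, 2008.

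Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. *COLT*, 2019.

Gallego-Posada, J., Ramirez, J., Erraqabi, A., Bengio, Y., and Lacoste-Julien, S. Controlled sparsity via constrained optimization. *NeurIPS*, 2022.

Goles, E., Montealegre, P., Salo, V., and Törmä, I. PSPACE-completeness of majority automata networks. *Theoret. Comput. Sci.*, 609, 2016.

Jiao, Y., Jin, B., and Lu, X. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. *IEEE Signal Process. Lett.*, 24, 2017.

Li, H. and Lin, Z. Accelerated proximal gradient methods for nonconvex programming. *NeurIPS*, 2015.

Lu, Z. Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. *Math. Program.*, 147, 2014.

Mostafa, H. and Wang, X. Parameter efficient training of deep convolutional neural networks by dynamic sparse reparameterization. *ICML*, 2019.

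Wen, C., Zuo, Y., and Pan, W. An efficient pruner for large language model with theoretical guarantee. *ICML*, 2025.

## A. Proof of the Upper Bounds

Thresholding moves each entry by at most the threshold. So for IHT,

$$\|W^{k+1}-\widehat W\|_F\le\|A\|_2\|W^k-\widehat W\|_F+\sqrt N\,\tau_{k+1}.\tag{4}$$

### A.1. Proof of Proposition 3.1

We have $\|A\|_2<1$ and $r\le\tau_{k+1}/\tau_k\le\sqrt2$, where $r=\sqrt{1-s/N}>0$. The inequality

$$\|W^{k+1}\|_F\le\|U(W^k)\|_F\le\|A\|_2\|W^k\|_F+\|\alpha G\widehat W\|_F$$

shows that the fields are bounded. A large $\tau_k$ therefore forces $x_k<0$, and so $\bar\tau=\sup_k\tau_k$ is finite. By (4),

$$\|W^k-\widehat W\|_F\le\sqrt N\sum_{j\ge0}\|A\|_2^j\min\{\bar\tau,r^{-j}\tau_k\}.$$

The right side tends to $0$ with $\tau_k$. A small $\tau_k$ therefore forces $x_k>0$, and so $\inf_k\tau_k>0$. The sums in the statement equal $2\log(\tau_{K+1}/\tau_1)$, so they are bounded.

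Nonzero entries stay bounded away from $0$. If $W^k$ converges, then $x_k$ is eventually constant, and boundedness of the sums makes this constant $0$. Conversely, if $x_k=0$ eventually, then $\lambda^k$ is eventually constant. IHT with a constant penalty and $\alpha<1/\|G\|_2$ converges (Wen et al., 2025, Theorem 3.3). ∎

### A.2. Technical lemmas

We work under the hypotheses of Theorem 3.2. We may assume $\Delta\le0.1$, since otherwise the theorem is trivial. As $x_k\ge-3/4$, we have $\tau_k\le2\tau_{k+1}$. Define matrices $\nu^k$ entrywise by

$$\nu^1=0,\qquad\nu^{k+1}=a\nu^k+\big|\alpha(G-I)(\widehat W-W^k)\big|.$$

**Lemma A.1.** *We have $\|\nu^k\|_F\le5\delta\sqrt N\tau_k$. Fix an entry with magnitude $v$ in $\widehat W$, and write $\nu^k$ also for its entry of $\nu^k$.*

1. *If it is off at time $k\ge2$, then $\alpha v\le\tau_k+\nu^k$.*
2. *If it is on at time $k\ge2$, then $v>\tau_k-\nu^k$.*
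3. *If it switches on at time $k\ge3$, then $\alpha v>\tau_k-\nu^k$.*
4. *If it switches off at time $k\ge3$, then $\alpha v\le\tau_k-a\tau_{k-1}+2\nu^k$.*

*Proof.* Induction with (4) gives $\|W^k-\widehat W\|_F\le2\sqrt N\tau_k$. A second induction gives

$$\|\nu^{k+1}\|_F\le(5a+2)\delta\sqrt N\tau_k\le5\delta\sqrt N\tau_{k+1}.$$

Let $w^k$ and $u^k$ be the fixed entry of $W^k$ and of $U(W^{k-1})$, with the sign chosen so that $w^1=v$. Since $w^k\in\{0,u^k\}$ for $k\ge2$, induction with (1) gives

$$-\nu^k\le w^k\le v+\nu^k,\qquad\alpha v-\nu^k\le u^k\le v+\nu^k.$$

This proves parts 1 and 2. If $w^{k-1}=0$, then $|u^k|\le\alpha v+\nu^k$, which proves part 3.

In part 4, either $w^{k-1}>\tau_{k-1}$ or $-\nu^{k-1}\le w^{k-1}<-\tau_{k-1}$. In both cases $w^{k-1}\ge\tau_{k-1}-2\nu^{k-1}$. Hence $\tau_k\ge u^k\ge\alpha v+a\tau_{k-1}-2\nu^k$. ∎

Call an entry *quiet* at time $k$ if its $\nu^k$ is at most $\Delta\tau_k$. At each time, at most $25\delta^2N/\Delta^2\le25\Delta N$ entries are not quiet.

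**Lemma A.2 (Overshoot).** *For $k\ge2$, $\ -x_k^--60\Delta\le x_{k+1}\le x_k^++60\Delta$.*

*Proof.* Set aside the at most $50\Delta N$ entries that are not quiet at time $k$ or $k+1$. Note that $\tau_{k+1}\le\tau_k(1+x_k^+/2)$. By parts 2 and 4, any other entry that switches off at time $k+1$ has

$$(1-\Delta)\tau_k\le v\le(1+x_k^++4\Delta)\tau_k.$$

This interval has logarithmic length at most $x_k^++6\Delta$. By (A2), at most $(x_k^++60\Delta)N$ entries switch off in total.

By parts 1 and 3, any other entry that switches on has

$$(1-\Delta)\tau_{k+1}\le\alpha v\le(1+\Delta)\tau_k.$$

The logarithmic length is at most $-\frac12\log(1-x_k^-)+3\Delta\le x_k^-+3\Delta$, because $x_k^-\le3/4$. So at most $(x_k^-+60\Delta)N$ entries switch on. The two counts give the two inequalities. ∎

The threshold may need about $1/(\gamma\Delta)$ steps to cross the hysteresis band, so summing Lemma A.2 over a crossing would give no useful bound. The next lemma shows that the errors do not accumulate.

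**Lemma A.3 (Drift).** *Let $2\le k_0<k_1$. If $x_k>\Delta$ for $k_0\le k<k_1$, then $x_{k_1}\le x_{k_0}+C\gamma^{-2}\Delta$. If $x_k<-\Delta$ for $k_0\le k<k_1$, then $x_{k_1}\ge x_{k_0}-C\gamma^{-2}\Delta$.*

*Proof.* In the first case the threshold increases. We count the entries that are off at $k_0$ and on at $k_1$.

Suppose $\tau_{k_1}\ge2\tau_{k_0}$. If such an entry were quiet at both times, parts 1 and 2 would give $\alpha(1-\Delta)\tau_{k_1}<(1+\Delta)\tau_{k_0}$, which is false. So the count is at most $50\Delta N$.

Suppose instead $\tau_{k_1}<2\tau_{k_0}$. Each such entry switches on at some time $k=k_0+j\le k_1$. Since $1+j\gamma\Delta\le(\tau_k/\tau_{k_0})^2<4$, parts 1 and 3 give

$$\nu^{k_0}+\nu^k>\tau_k-\tau_{k_0}\ge\tau_{k_0}\,j\gamma\Delta/3.$$

The matrix $\nu^{k_0}+\nu^k$ has Frobenius norm at most $15\delta\sqrt N\tau_{k_0}$. So the count is at most

$$N\sum_{j\ge1}\Big(\frac{45\delta}{j\gamma\Delta}\Big)^2\le C\gamma^{-2}\Delta N.$$

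In the second case the threshold decreases, and we count the entries that are on at $k_0$ and off at $k_1$. If $\tau_{k_0}\ge2\tau_{k_1}$, none is quiet at both times, as before. Otherwise, let such an entry switch off at time $k=k_0+j$. Since $\tau_{k-1}\ge\tau_k$, part 4 gives $v\le\tau_k+3\nu^k$. With part 2,

$$\nu^{k_0}+3\nu^k>\tau_{k_0}-\tau_k\ge\tau_k\,j\gamma\Delta/3.$$

The matrix $\nu^{k_0}+3\nu^k$ has Frobenius norm at most $25\delta\sqrt N\tau_k$, and we sum over $j$ as before. ∎

### A.3. Proof of Theorem 3.2

Let $k_*$ be the first time $k\ge2$ with $|x_k|\le60\Delta$. By Lemma A.2, $x_k$ has constant sign for $2\le k<k_*$. During this time $\log\tau_k$ moves monotonically, by at least $\gamma\Delta$ per step.

If $x_k>60\Delta$, some quiet entry with $v\le q$ is on, so $\tau_k<2q$. If $x_k<-60\Delta$, some quiet entry with $v\ge q$ is off, so $\tau_k>q/2$. Since $\tau_2/\tau_1\in[1/2,2]$, it follows that

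$$k_*\le3+\frac{\log4+|\log(\tau_1/q)|}{\gamma\Delta}.$$

Now let $k_1>k_*$ satisfy $x_{k_1}>60\Delta$. Let $k_0-1\ge k_*$ be the last earlier time at which the miss was at most $60\Delta$. Lemma A.2 gives $x_{k_0}\le120\Delta$, and Lemma A.3 then gives $x_{k_1}\le120\Delta+C\gamma^{-2}\Delta$. The case $x_{k_1}<-60\Delta$ is symmetric. ∎

### A.4. Proof of Proposition 3.3

Write $\Delta=\Delta_K$ and $M_k=\max_{2\le j\le k}\tau_j$. Let $F(t)=(\|\mathrm H_t(\widehat W)\|_0-s)/N$.

The distance from $Y^k$ to $\widehat W$ is at most three times the largest such distance among $W^k,Z^k,W^{k-1}$. Since $3\|A\|_2\le1/2$, the argument for (4) shows that these three distances are at most $2\sqrt NM_k$. Call an entry *calm* if its last term in (1) has magnitude at most $\Delta M_k$, for both inputs $W^k,Y^k$ and all $2\le k\le K$. At most $72K\delta^2N/\Delta^2\le72\Delta N$ entries are not calm.

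Suppose that $\tau_j\ge0.99M_j$ for $2\le j\le k$; this holds for $k=2$. Fix a calm entry, with the sign chosen so that its weight is $v\ge0$. We show by induction that, from time $2$ to time $k$:

- its nonzero values in $V^j$ and $Z^j$ are within $2\Delta M_j$ of $v$;
- a zero in $Z^j$ forces a zero in $Z^{j+1}$, and a zero in $W^j$ forces zeros in both $V^{j+1}$ and $Z^{j+1}$.

If the entry is nonzero in $W^j$, its field in $U(W^j)$ is within $2\Delta M_j$ of $v$. If it is also nonzero in $Z^j$, the same holds for $U(Y^j)$, because $6a+1\le2$.

In all remaining cases a zero has occurred. The first zero came from a field as above, so $v\le(1+2\Delta)M_j$. By (3), the input lies between $-v-O(\Delta M_j)$ and $0.62v+O(\Delta M_j)$. The field thus has magnitude at most

$$(1-0.38a)v+O(\Delta M_j)<0.99M_j\le\tau_{j+1},$$

when $c$ is small. This completes the inner induction.

A calm entry is therefore on at time $k$ if $v>(1+2\Delta)M_k$, and off if $v<(1-2\Delta)M_k$. By (A2), $|x_k-F(M_k)|\le C'\Delta$ for an absolute constant $C'$.

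We have $F(M_2)=x_2\ge0$. If $M_{k+1}>M_k$, then $x_k>0$, and (A2) gives

$$F(M_{k+1})\ge F(M_k)-x_k/2-\omega\ge-(C'+1)\Delta.$$

Hence $x_j\ge-C\Delta$ for $2\le j\le k$. It follows that $\tau_{k+1}\ge(1-C\Delta)^{K/2}M_{k+1}\ge0.99M_{k+1}$, so the supposition propagates up to time $K$. The upper bound on $x_k$ follows because $F(M_k)$ is nonincreasing. ∎

## B. Proof of Theorem 3.4

Weak correlations will gather a narrow window of distinct weights into a few groups that switch together. These groups drive the threshold around a cycle. Still weaker correlations perform one step of a computation during each cycle.

### B.1. The source problem

A *network* is a map $\Phi:\{0,1\}^m\to\{0,1\}^m$ of the form $\Phi(z)_i=\varphi_i(z_{i'},z_{i''})$, in which each bit is read $O(1)$ times. It comes with an initial state $z^0$ and at least $m/3$ *output bits*. In each state $\Phi^n(z^0)$, all output bits must be equal. The network *accepts* if they ever equal $1$.

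**Lemma B.1.** *Acceptance is PSPACE-hard, even when $m$ must exceed a given constant. For infinitely many $m$, some network first accepts after $2^{\Omega(m)}$ steps.*

*Proof.* By padding, some deterministic linear-space Turing machine decides a PSPACE-complete language. Encode its configuration with $O(1)$ bits per cell, including one bit that signals acceptance. One step is computed by a layered circuit of linear size, constant depth $d$, fan-in two and bounded fan-out.

Make each gate a bit, and identify the last layer with the input layer. Initialize the inner gates to their values on the initial configuration. At time $n$ the input layer then holds configuration $\lceil n/d\rceil$.

Attach to the accepting bit a complete binary tree of copying bits, all initially $0$. Give it at least as many leaves as there are bits outside the tree, and take the leaves as outputs. Deepening the tree enlarges $m$. For the last claim, use a machine that counts through all binary strings of its input length before accepting. ∎

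### B.2. The instance

**Parameters.** Let $c_0$ be a small absolute constant, fixed below, and take $\delta_0$ sufficiently small. Let $J$ be an odd integer nearest to $\log(20/19)/(6\gamma c_0\delta^{2/3})$. Choose a rational $\rho>1$ such that $\mu=\rho^{6J-4}$ satisfies

$$1+\delta/2\le0.95\mu\le1+\delta.$$

Put

$$h=\rho-1,\qquad\eta=h/\gamma,\qquad\varepsilon=h^2,\qquad\sigma=h^3.$$

Then $J=\Theta(1/h)$, and $\eta\sim c_0\delta^{2/3}$ as $\delta\to0$, uniformly in $\gamma$. Define

$$x_\uparrow=\frac{\rho^{12}-1}{\gamma}\sim12\eta,\qquad x_\downarrow=\frac{\rho^{-8}-1}{\gamma}\sim-8\eta,\qquad x_*=\frac{\rho^{-4}-1}{\gamma}\sim-4\eta.$$

By (2), these misses multiply the threshold by $\rho^6$, $\rho^{-4}$ and $\rho^{-2}$.

Take a network with $m$ large in terms of $\gamma$ and $\delta$. Choose a multiple $N$ of $100$ such that $m\le\eta N\le2m$ and $x_\uparrow N,x_\downarrow N,x_*N$ are integers.

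**Active entries.** There are $O(\eta N)$ *active* entries. Each has a level $\ell$ and a bias $\beta$. In the table, $1\le i\le m$ and $b,b'\in\{0,1\}$.

| Entries | Number | $\ell$ | $\beta$ |
|---|---|---|---|
| $R_{i,b}$ | $2m$ | $4$ | $\frac12+\mu\rho^2n_{i,b}$ |
| $S_3$ | $(x_*-x_\downarrow)N-2m$ | $3$ | $0$ |
| $P_{i,b}$ | $2m$ | $2$ | $\frac12$ |
| $D$ | $-x_*N$ | $2$ | $\frac12$ |
| $S_1$ | $x_\uparrow N-2m$ | $1$ | $0$ |
| $T_{i,b,b'}$ | $4m$ | $0$ | $5$ |
| $B_{i,b}$ | $2m$ | $-1$ | $0$ |

Distribute the entries of $D$ evenly among the output bits, so that each receives $O(1)$. Define a symmetric matrix $\Gamma$ on the active entries by joining:

- $P_{i,b}$ to $R_{i,b}$, and each $D$-entry of output $i$ to $R_{i,1}$, with value $1$;
- $T_{i,b,b'}$ to $P_{i',1-b}$ and $P_{i'',1-b'}$, with value $10$;
- $T_{i,b,b'}$ to $R_{i,\varphi_i(b,b')}$, with value $1$;
- $B_{i,b}$ to $R_{i,b}$, with value $5$ if $z^0_i=b$ and $-5$ otherwise.

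All other entries of $\Gamma$ are zero, so its absolute row sums are $O(1)$. The number $n_{i,b}$ counts the neighbors of $R_{i,b}$ of types $P$ and $D$.

**Weights.** We write $\hat w$ for the single column of $\widehat W$. Give the $j$-th active entry the weight $\mu(1+2j/N)=\mu+O(\eta)$. Add $N/2+x_\downarrow N-m$ *large* entries, the $j$-th of weight $3(1+2j/N)$. The active and large entries together number $N/2+x_0N$, where $x_0=x_\uparrow+5m/N=\Theta(\eta)$.

The remaining weights guide the initial rise of the threshold. Put $\bar x_1=0.5$, $\bar x_2=0.49$, and

$$\bar x_{k+1}=\max\{x_0,\ \bar x_k-\lfloor\gamma\bar x_kN/20\rfloor/N\}\qquad(k\ge2).$$

Define $k_0$ so that $k_0-J$ is the first index with $\bar x_k=x_0$. Define $\bar\tau_k$ for $k\le k_0$ by $\bar\tau_{k+1}=\bar\tau_k\sqrt{1+\gamma\bar x_k}$ and $\bar\tau_{k_0}=\rho^{6J}$. Since $\bar x_k\ge x_\uparrow$,

$$\bar\tau_{k_0-J+r}\le\rho^{6r}\qquad(0\le r\le J).\tag{5}$$

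For large $m$, we have $\bar x_k-\bar x_{k+1}\ge\gamma\bar x_k/40$ whenever $k\ge2$ and $\bar x_{k+1}>x_0$. So $\sum_{k<k_0}\gamma\bar x_k\le21+J\gamma x_0=O(1)$, and hence $\bar\tau_1=\Omega(1)$.

Add $N/100$ *anchors*, of weights $w_0(1-j/N)$ for $0\le j<N/100$. Here $w_0$ is rational and within $\sigma$ of $\bar\tau_1$.

For $2\le k<k_0-J$, add $(\bar x_k-\bar x_{k+1})N$ *fillers*. Give them rational weights in the logarithmic middle third of $(\bar\tau_k,\bar\tau_{k+1})$. That third has logarithmic length at least $\gamma\bar x_k/9$, so their logarithms can be kept $1/N$ apart. Each filler is at distance $\Omega(h)$ from every $\bar\tau_k$. By (5), all anchors and fillers are below $1$.

There are now $N$ weights, and their logarithms are at least $1/N$ apart. So (A2) holds with $\omega=1/N$.

**Gram matrix.** For active $j$, put

$$v_j=\mu\rho^{\ell_j}+\varepsilon\beta_j,\qquad g_j=v_j-\hat w_j-\varepsilon(\Gamma\hat w)_j=O(\eta).$$

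Let $Q=\Omega(N)$ be the sum of the squared anchor weights. Obtain $G$ from $I$ by three symmetric additions:

- $\varepsilon\Gamma$ on the active entries;
- $g_j\hat w_o/Q$ between each active entry $j$ and each anchor $o$;
- $0.95\mu-1$ between two chosen large entries.

The first two additions have spectral norm $O(\varepsilon+\|g\|_2/\sqrt Q)=O(\eta^{3/2})$. Fix $c_0$ so that this is at most $\delta/2$. The third acts on a separate block. Therefore (A1) holds, $\|G\|_2=0.95\mu$, and $\alpha=1/\mu$. For small $\delta_0$ we have $a\le0.051$. By construction, $(G\hat w)_j=v_j$ for active $j$.

As $\gamma$ and $\delta$ are fixed, the instance is computable in polynomial time.

### B.3. The trajectory

Run either algorithm on any $\hat w'$ with $\|\hat w'-\hat w\|_\infty\le\sigma$. We claim that it follows the schedule below. The large entries are always on, and the anchors are off from time $2$. Each filler switches off for good at the first $k$ for which $\bar\tau_k$ exceeds it.

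| Phase | Nominal thresholds | Active entries that are on | Miss |
|---|---|---|---|
| Start | $\bar\tau_1,\dots,\bar\tau_{k_0-1}$ | all | $\bar x_k$ |
| Fall$(z)$ | $\rho^{6J},\rho^{6J-4},\dots,\rho^6$ | the $R_{i,b}$ with $b\ne z_i$ | $x_\downarrow$ |
| Check$(z)$ | $\rho^2$ | all of $R,S_3$; the $P_{i,z_i}$; all of $D$ if the outputs are $1$ | $x_*$ without $D$, $0$ with $D$ |
| Rise$(z)$ | $1,\rho^6,\dots,\rho^{6J-6}$ | all of $R,S_3,P,D,S_1$; the $T_{i,z_{i'},z_{i''}}$ | $x_\uparrow$ |

Start is followed by Fall$(z^0)$, and Fall$(z)$ by Check$(z)$. If the outputs of $z$ are $1$, Check$(z)$ repeats forever. Otherwise it is followed by Rise$(z)$ and then Fall$(\Phi(z))$.

The listed misses follow by adding up the group sizes. They produce the listed thresholds by (2); here we use that $J$ is odd. The default $\tau_1$ is the largest anchor weight, which is $\bar\tau_1+O(\sigma)$. So while the schedule holds, all thresholds equal their nominal values times one fixed factor $1+O(\sigma)$.

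**Lemma B.2.** *For every $k\ge2$, both $V^k$ and $Z^k$ have the scheduled support, and their nonzero active entries lie in $[0.99,1.13]$. This holds whichever of the two is selected at each step.*

*Proof.* At time $2$ both equal $\mathrm H_{\tau_2}(\hat w')$, and the claim holds. Assume it up to time $k$, and let $y$ be $W^k$ or $Y^k$.

*Inactive entries.* The field of a large entry, or of a filler that is still on, equals its weight. A filler $j$ that is off has $y_j\in[-\hat w'_j,0]$, so its field has magnitude at most $\alpha\hat w'_j$. An anchor $o$ has $y_o=0$, using $Y^2=W^2$ when $k=2$. The off-diagonal entries in its row of $G$ have absolute sum $O(\eta^2)$, so its field is $\alpha\hat w'_o+O(\eta^2)$. These last two fields are below every later threshold. So the inactive entries follow the schedule.

*Fields of active entries.* The absolute row sums of $G$ are $O(1)$, and $y$ vanishes on the anchors. So for active $j$,

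$$U(y)_j=ay_j+\rho^{\ell_j}+\alpha\varepsilon\big(\beta_j-(\Gamma y)_j\big)+O(\sigma).\tag{6}$$

With (3) and the induction hypothesis, this gives two facts.

**(a)** If $j$ is on at time $k$, then $y_j\in[0.85,2.26]$ and $U(y)_j\in[1.04,1.13]$.

**(b)** If $j$ is off at time $k$, then $y_j\in[-1.13,0]$ and $0<U(y)_j\le\rho^{\ell_j}+O(\varepsilon)$. If it was also off at time $k-1$, then $y_j=0$.

An entry that is scheduled to switch on has been off for at least two steps, so its field is $1+O(h)$. Together with (a), this proves the claimed range of values. It remains to check the supports.

*Relaxation.* Suppose $j$ has been on for the last $J/4$ steps. Suppose also that $(\Gamma y)_j$ stayed within $\zeta$ of a number $\kappa$ during those steps, for both inputs. Put $w^*=\mu\rho^{\ell_j}+\varepsilon(\beta_j-\kappa)$. Then (6) reads

$$U(y)_j-w^*=a(y_j-w^*)+O(\varepsilon\zeta+\sigma).$$

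The errors $e_n=\max\{|W^n_j-w^*|,|Z^n_j-w^*|\}$ therefore satisfy

$$e_{n+1}\le3a\max\{e_n,e_{n-1}\}+O(\varepsilon\zeta+\sigma).$$

Since $3a<1/4$ and $2^{-J/4}=O(\sigma)$, both $y_j$ and $U(y)_j$ are now within $O(\varepsilon\zeta+\sigma)$ of $w^*$. Taking $\kappa=0$ and $\zeta=O(1)$ gives:

**(c)** If $j$ has been on for $J/4$ steps, then $y_j$ and $U(y)_j$ equal $\mu\rho^{\ell_j}+O(\varepsilon)$.

At the end of Start or Rise, the active support has been constant for at least $J$ steps. By (b) and (c), we may apply the estimate again with $\zeta=O(\varepsilon)$. For each $j$ that is on, this gives

$$U(y)_j=\mu\rho^{\ell_j}+\varepsilon\Big(\beta_j-\sum_{n\text{ on}}\Gamma_{jn}\,\mu\rho^{\ell_n}\Big)+O(\sigma).\tag{7}$$

We now distinguish cases by the phase containing time $k+1$. Every comparison below has margin $\Omega(\varepsilon)$, which dominates the $O(\sigma)$ errors.

*Start, or Rise after its first step.* By (5), the nominal threshold is at most $\rho^{6r}$ for some $0\le r<J$ such that the entries that are on have been on for at least $r$ steps. If $r\le J/2$, the threshold is below $1.03$, and they stay on by (a). If $r>J/2$, they stay on by (c), because $\rho^{6J-6}=\mu\rho^{-2}$ and every level is at least $-1$. In Rise, the entries that are off have level at most $0$, and they stay off by (b).

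*First step of Fall.* The threshold is $\mu\rho^4$. By (b) and (c), every active entry outside $R$ is off afterwards. Let $n_T$ be the number of $T$-neighbors of $R_{i,b}$ that are on. In (7), the bias of $R_{i,b}$ cancels its neighbors in $P$ and $D$.

After Rise$(z)$, the field of $R_{i,b}$ is thus $\mu\rho^4+\varepsilon(\frac12-\mu n_T)+O(\sigma)$. Here $n_T=1$ if $\Phi(z)_i=b$, and $n_T=0$ otherwise. So $R_{i,b}$ switches off exactly when $\Phi(z)_i=b$.

After Start, we have $0\le n_T\le4$, and $B_{i,b}$ is on. It adds $-5\mu/\rho$ inside the parentheses if $z_i^0=b$, and $+5\mu/\rho$ otherwise. So $R_{i,b}$ switches off exactly when $z^0_i=b$.

*Later steps of Fall.* The nominal threshold lies in $[\rho^6,\mu]$. The surviving $R$-entries stay on by (c). All others stay off by (b).

*Check$(z)$, entered from Fall$(z)$.* The threshold is $\rho^2$. Entries that are on stay on by (a), and $y$ vanishes on the others. By (6), those of level $3$ or $4$ switch on, and those of level at most $1$ do not.

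An entry of level $2$ has field $\rho^2+\alpha\varepsilon(\frac12-y_R)+O(\sigma)$, where $y_R$ is the input at its $R$-neighbor. It switches on exactly when that neighbor is off. This selects the $P_{i,z_i}$, and it selects $D$ exactly when the outputs are $1$.

*Check$(z)$, repeated.* The threshold is still $\rho^2$, and all of $R$ is on. The level-$2$ entries that are off have $\frac12-y_R\le-0.35$, so they stay off. By (a) and (b), nothing else changes.

*First step of Rise$(z)$.* The threshold is $1$. Again the entries that are on stay on, and $y$ vanishes on the others. By (6), those of level $1$ or $2$ switch on, and those of level $-1$ do not. The field of $T_{i,b,b'}$ is

$$1+\alpha\varepsilon\Big(5-y_R-10\sum y_P\Big)+O(\sigma),$$

where the sum runs over its $P$-neighbors. By (a), the bracket is at least $2.74$ if none of them is on, and at most $-3.5$ otherwise. So $T_{i,b,b'}$ switches on exactly when $(z_{i'},z_{i''})=(b,b')$. ∎

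### B.4. End of the proof

If the network never accepts, the schedule gives $|x_k|\ge|x_*|\ge c\delta^{2/3}$ for every $k\ge1$. The entries of $S_1$ alternate forever between $0$ and values at least $0.99$, so $W^k$ does not converge. Each cycle has $(3J+1)/2$ steps with negative miss and $J$ steps with positive miss.

If the network accepts, then eventually $x_k=0$ and the support is constant. On that support, both updates apply the restriction of $U$, an affine map with Lipschitz constant at most $1/6$. Let $e_k$ be the larger of the distances from $W^k$ and $Z^k$ to its fixed point. By (3), $e_{k+1}\le\frac12\max\{e_k,e_{k-1}\}$, so $W^k$ converges.

In both cases the argument covers every perturbation of size at most $\sigma$. Until acceptance, the miss has magnitude at least $c\delta^{2/3}$, and each cycle performs one step of $\Phi$. Since $m\ge\eta N/2$, Lemma B.1 gives both the reduction and the exponential waiting time, after decreasing $c$ if necessary. ∎
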